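# Junction geometry selects the 3D to 1D limit of optimal transport plans on networks

Claude

*Autonomous unpublished manuscript*

**Abstract** We study optimal transport plans in a network of pipes of radius $\varepsilon$. Burger, Fazeny, Mordant and Pietschmann showed that their limit points as $\varepsilon\to0$ are optimal on the underlying metric graph, which gives convergence if the limit problem has a unique solution. We determine which optimal plans occur as limits, for every exponent $p>1$ and arbitrary absolutely continuous limit marginals. If the marginals converge faster than $\sqrt\varepsilon$, the possible limits are exactly the optimal plans that save the most cost by cutting corners at the junctions. At any slower rate, every optimal plan is a possible limit. This yields a necessary and sufficient condition for convergence, which we illustrate at a crossing of two pipes.

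## 1 Introduction

Optimal transport compares two probability measures by the least cost at which one can be rearranged into the other [13]. On metric graphs, the usual models of gas networks, it has been used to formulate gradient flows [7, 8] and to study barycenters [3] and the Schrödinger problem [12]. Since shortest paths on a graph merge and split, optimal plans need not be unique even when both marginals have densities. If two streams meet at a crossing and leave through two pipes, the cost does not record which stream took which exit.

Physical pipes have a radius $\varepsilon>0$. The main theorem of Burger, Fazeny, Mordant and Pietschmann [4] concerns optimal plans $\pi^\star_\varepsilon$ for the squared shortest path distance in such a network, with weakly convergent marginals. It states that each limit point of $\pi^\star_\varepsilon$ belongs to the set $\mathcal O$ of optimal plans on the graph. Convergence follows if $\mathcal O$ is a singleton. Otherwise the limit is left undetermined.

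Here we identify the possible limits. A path that turns at a junction can cut the corner and save a length of order $\varepsilon$. Let $\mathcal O_\sigma\subset\mathcal O$ consist of the plans for which the resulting saving in cost is largest. For all $p\in(1,\infty)$ and all absolutely continuous limit marginals, **Theorem 1** gives the following dichotomy, in which the error of the marginals may be measured in any Wasserstein distance.

- For marginals with error $o(\sqrt\varepsilon)$, the set of possible limits is exactly $\mathcal O_\sigma$.
- For any prescribed error $\delta_\varepsilon\gg\sqrt\varepsilon$, it is all of $\mathcal O$.

The first case contains every approximation that spreads the mass over the cross sections of the pipes, as its error is $O(\varepsilon)$. The densities need not be bounded, positive or continuous. At the critical scale we show that selection fails for some data with error $O(\sqrt\varepsilon)$ whenever $\mathcal O_\sigma\ne\mathcal O$, but we do not describe all limits there.

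Selection by a secondary variational problem is a classical idea [1, 2], and joint perturbations of cost and marginals are analyzed, for the optimal value, in [11]. A first-order argument of this kind gives Proposition 1 below, which needs an error $o(\varepsilon)$. It cannot reach $\sqrt\varepsilon$, because the error of the marginals may then change the optimal cost far more than the junctions do. Gwóźdź [10] showed that oscillating marginals can defeat secondary selection for the Euclidean distance cost, and the negative half of our theorem is a phenomenon of the same kind. The sharp stability estimates of Ford [9] concern the Euclidean quadratic cost under assumptions that imply uniqueness.

Three of our tools have precedents. Cavalletti [6] decomposes optimal transport along level sets of a potential, Caffarelli [5] compares second differences of potentials along the transport, and estimate (10) is a relative of [9, Lemma 2.4].

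Section 2 reduces the problem on the graph to a family of finite problems. Section 3 contains the main results and their proofs, and Section 4 gives examples.

## 2 Optimal transport plans on metric graphs

### 2.1 Setting

Let $\mathcal N_0\subset\mathbb R^3$ be a connected union of finitely many closed segments, the edges, which meet only at common endpoints. We write $\mathsf V$ for the set of vertices and $d$ for the shortest path distance. An *arc* is an oriented edge, parametrized by arc length. Fix $p\in(1,\infty)$ and put $c_0=d^p$. Given $\mu_0,\nu_0\in\mathcal P(\mathcal N_0)$, let $\mathcal O$ be the set of $c_0$-optimal plans between them. In this section $\mu_0$ and $\nu_0$ have densities $f$ and $\tilde f$ with respect to length.

We use Kantorovich duality in the following form [13, Theorem 5.10]. For a continuous cost $c$ on a compact metric space and given marginals, there are continuous potentials with
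$$\phi(x)=\min_y\{c(x,y)-\psi(y)\},\qquad \psi(y)=\min_x\{c(x,y)-\phi(x)\},$$
such that a plan is optimal if and only if $\phi(x)+\psi(y)=c(x,y)$ on its support. This is also equivalent to $c$-cyclical monotonicity of the support.

We fix such potentials for $(\mu_0,\nu_0,c_0)$. They are Lipschitz, and we set
$$g(x,y)=c_0(x,y)-\phi(x)-\psi(y)\ge0 .$$

### 2.2 Regular pairs

At points outside $\mathsf V$ where the derivatives exist, define
$$L=(|\phi'|/p)^{1/(p-1)},\qquad \tilde L=(|\psi'|/p)^{1/(p-1)} .$$
Suppose that $L(x)$ is defined and $g(x,y)=0$. If $y\neq x$, orient the edge of $x$ along a shortest path to $y$. For small $|a|$,
$$\phi(x+a)-\phi(x)\le (d(x,y)-a)^p-d(x,y)^p,$$
so $\phi'(x)=-p\,d(x,y)^{p-1}$. If $y=x$, then $\phi(x+a)-\phi(x)\le|a|^p$, so $\phi'(x)=0$. The same reasoning applies to $\psi$. Thus
$$g(x,y)=0\quad\Longrightarrow\quad d(x,y)=L(x)\ \text{ and }\ d(x,y)=\tilde L(y),\tag{1}$$
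each equality holding whenever its right-hand side is defined. The initial direction of all shortest paths is determined by $x$, and the final direction by $y$.

If $L(x)>0$, then $g(x,x)>0$. Near $x$, the minimum defining $\phi$ therefore involves only points at a distance bounded below, and $\phi$ is semiconcave there. Hence, at almost every point where $L>0$, the potential $\phi$ has a second-order expansion and $L$ is differentiable relative to its domain. The same holds for $\psi$ and $\tilde L$.

We call $(x,y)$ *regular* if $g(x,y)=0$, $x\ne y$, and both $L(x)$ and $\tilde L(y)$ are defined. Every $\pi\in\mathcal O$ is concentrated on the regular pairs and the diagonal. Its diagonal part is $(\mathrm{id},\mathrm{id})_\#(\mu_0|_{\{L=0\}})$.

Let $\Gamma_{ij}$ be the set of regular pairs whose shortest paths start along the arc $i$ and end along the arc $j$. For $i=j$ the path is a segment. For $i\neq j$, the shortest paths follow $i$ to its head, take any shortest route to the tail of $j$, and then follow $j$. There are finitely many simple paths, and their lengths depend continuously on the endpoints. So this description persists near each point of $\Gamma_{ij}$, and there
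$$d(x,y)=\ell_{ij}+y-x$$
with a constant $\ell_{ij}$.

By (1), $\Gamma_{ij}$ is the graph of an injective map. Moreover $d(x,y)\le|\ell_{ij}+y-x|$ for all $x$ on $i$ and $y$ on $j$. Cyclical monotonicity and strict convexity of $|\cdot|^p$ then show that this map is increasing.

### 2.3 Decomposition into finite problems

For $i\ne j$ we call the first coordinates of $\Gamma_{ij}$ *sources* and the second coordinates *targets*. Let $\mathcal X_i$ be the set of sources on $i$, and $\mathcal Y_j$ the set of targets on $j$. Put $\tilde\phi=\tilde L^p-\psi$. Every regular pair satisfies $\phi(x)=\tilde\phi(y)$, and we call this number its *level*.

**Lemma 1 (Levels)** *The function $\phi$ is injective on $\mathcal X_i$, and $\tilde\phi$ is injective on $\mathcal Y_j$. Denote the inverses by $x_i(t)$ and $y_j(t)$. There are $\alpha_i,\beta_j\in L^1(\mathbb R)$ such that every $\pi\in\mathcal O$ satisfies*
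$$\pi|_{\Gamma_{ij}}=(x_i,y_j)_\#\big(m_{ij}(t)\,\mathrm dt\big)\qquad(i\neq j),$$
*where $m(t)\in\mathcal M(t)$ for a.e. $t$. Here $\mathcal M(t)$ is the set of nonnegative matrices with row sums $\alpha_i(t)$ and column sums $\beta_j(t)$ that vanish outside*
$$\mathcal E(t)=\{(i,j):\ i\ne j,\ \alpha_i(t)>0,\ \beta_j(t)>0,\ (x_i(t),y_j(t))\in\Gamma_{ij}\}.$$
*The remaining part of $\pi$ is the same for all $\pi\in\mathcal O$.*

*Proof.* Let $x<x'$ in $\mathcal X_i$, and let $(x,y)$ be regular. The shortest paths from $x$ to $y$ pass through $x'$, so $\phi(x')\le d(x',y)^p-\psi(y)<\phi(x)$.

Now let $y<y'$ in $\mathcal Y_j$, with regular pairs $(x,y)$ and $(x',y')$, and suppose $\phi(x)=\phi(x')$. Put $z=y'-y>0$. The shortest paths from $x'$ to $y'$ pass through $y$. Hence
$$\tilde L(y)^p=\phi(x')+\psi(y)\le(\tilde L(y')-z)^p,$$
$$\tilde L(y')^p=\phi(x)+\psi(y')\le d(x,y')^p\le(\tilde L(y)+z)^p .$$
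All these inequalities must be equalities. Then $g(x,y')=0$ and $d(x,y')=L(x)+z$, contradicting (1).

Let $f_{ij}$ be the density of the first marginal of $\pi|_{\Gamma_{ij}}$. Since $\phi'\ne0$ on $\mathcal X_i$, the area formula gives the claimed representation, with
$$m_{ij}(t)=f_{ij}(x_i(t))/|\phi'(x_i(t))|.\tag{2}$$
Whether the path of a regular pair passes through a vertex can be read off from $x$ alone, and also from $y$ alone. So the row and column sums are the densities of $\phi_\#(\mu_0|_{\mathcal X_i})$ and $\tilde\phi_\#(\nu_0|_{\mathcal Y_j})$, which do not depend on $\pi$. Mass starting outside $\bigcup_i\mathcal X_i$ moves within its edge, by a map determined by $\phi'$. ∎

We regard $\mathcal E(t)$ as a bipartite graph between rows and columns. By (1), the distance $d(x_i(t),y_j(t))$ is constant on each of its connected components. The next lemma shows that the slopes of the curves $\Gamma_{ij}$ also agree on a component. We write $D=[-2,2]$, and $\chi_0$ for the image of Lebesgue measure on $D$ under $a\mapsto(a,a)$.

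**Lemma 2 (Blow-up)** *Let $\pi\in\mathcal O$. For a.e. $t$ and every component $\mathcal E\subset I\times J$ of $\mathcal E(t)$, with common distance $L_0$ and $\Lambda=pL_0^{p-1}$, there is $\tau>0$ with the following properties. We suppress the argument $t$.*

*(a) The points $x_i$ and $y_j$ are Lebesgue points of $f$ and $\tilde f$, with $f(x_i)=\Lambda\alpha_i$ and $\tau\tilde f(y_j)=\Lambda\beta_j$.*

*(b) For $(i,j)\in\mathcal E$ and $(a,b)\in D^2$, let $\Phi^r_{ij}(x_i+ra,\,y_j+\tau rb)=(a,b)$. Then $(\Lambda r)^{-1}(\Phi^r_{ij})_\#\pi\to m_{ij}\chi_0$ weakly on $D^2$ as $r\to0$.*

*Proof.* The second marginal of $\pi|_{\Gamma_{ij}}$ has density $\tilde f_{ij}=\tilde f\cdot(m_{ij}/\beta_j)\circ\tilde\phi$ on $\mathcal Y_j$. We have $\mu_0|_{\mathcal X_i}=(x_i)_\#(\alpha_i\,\mathrm dt)$ and $\nu_0|_{\mathcal Y_j}=(y_j)_\#(\beta_j\,\mathrm dt)$. So for a.e. $t$, the points occurring in $\mathcal E(t)$ avoid any prescribed null set. We may therefore assume for all $(i,j)\in\mathcal E$ that:

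- $x_i$ is a Lebesgue point of $f$ and $f_{ij}$, with values $\Lambda\alpha_i$ and $\Lambda m_{ij}$, by (2);
- $y_j$ is a Lebesgue point of $\tilde f$ and $\tilde f_{ij}$;
- $L$ and $\tilde L$ are differentiable at $x_i$ and $y_j$;
- $(x_i,y_j)$ is not one of the countably many isolated points of $\Gamma_{ij}$.

If $(x_i+a,y_j+b)\in\Gamma_{ij}$, then
$$b-a=L(x_i+a)-L(x_i)=\tilde L(y_j+b)-\tilde L(y_j).$$
Thus $b=\tau_ia+o(a)$ and $a=\tilde\tau_jb+o(b)$, where $\tau_i=1+L'(x_i)$ and $\tilde\tau_j=1-\tilde L'(y_j)$. As the pair is not isolated, $\tau_i\tilde\tau_j=1$. By connectedness, $\tau_i$ has the same value $\tau$ for all $i\in I$, and monotonicity gives $\tau>0$.

Near $(x_i,y_j)$ the plan $\pi$ coincides with $\pi|_{\Gamma_{ij}}$, so (b) follows. Comparing second marginals in (b) gives $\tau\tilde f_{ij}(y_j)=\Lambda m_{ij}$. Choosing $i$ with $m_{ij}>0$ yields $\tau\tilde f(y_j)=\Lambda\beta_j$. ∎

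## 3 Selection in the zero-width limit

### 3.1 The cost near junctions

As in [4], the three-dimensional network is $\mathcal N_\varepsilon=\mathcal N_0+\mathbb B_\varepsilon$, with $\mathbb B_\varepsilon$ the closed ball of radius $\varepsilon$. It is a finite union of compact convex sets, so its shortest path distance $d_\varepsilon$ is continuous and is attained by polygonal paths. We put $c_\varepsilon=d_\varepsilon^p$, which for $p=2$ is the cost of [4]. Let $P:\mathcal N_\varepsilon\to\mathcal N_0$ be a Borel nearest-point projection.

**Definition 1 (Saved length)** For a vertex $v$, let $n_e$ be the unit vectors pointing along the edges $e$ at $v$, and put $\Omega_v=\bigcup_e\mathbb R_+n_e+\mathbb B_1$. Choose $R$ so large that, for all $v$ and $e$, the half-cylinder
$$\{z:\ \langle z,n_e\rangle\ge R,\ \operatorname{dist}(z,\mathbb Rn_e)\le1\}$$
has distance greater than $1$ from the other rays. Let $\Sigma_e$ be its base disc. For $e\ne e'$ set
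$$\kappa_v(e,e')=2R-\operatorname{dist}_{\Omega_v}(\Sigma_e,\Sigma_{e'})\ \ge0,$$
where the distance is measured along paths in $\Omega_v$. For a simple path $\gamma$ in $\mathcal N_0$ with endpoints outside $\mathsf V$, let $\kappa(\gamma)$ be the sum of $\kappa_v(e,e')$ over its passages through vertices. For $x,y\notin\mathsf V$ define
$$\sigma(x,y)=\max\{\kappa(\gamma):\gamma\text{ a shortest path from }x\text{ to }y\},\qquad s=p\,d^{p-1}\sigma .$$

The constants $\kappa_v$ do not depend on $R$, since enlarging $R$ only adds pieces parallel to the axes. We set
$$S(\pi)=\int s\,\mathrm d\pi,\qquad \mathcal O_\sigma=\operatorname*{arg\,max}_{\pi\in\mathcal O}S(\pi).$$

**Lemma 3** *For small $\varepsilon$ the following hold.*

*(a) $|d_\varepsilon(x,y)-d(Px,Py)|\le C\varepsilon$ on $\mathcal N_\varepsilon\times\mathcal N_\varepsilon$.*

*(b) If $Px$ and $Py$ have distance at least $\rho>0$ from $\mathsf V$ and from each other, then*
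$$d_\varepsilon(x,y)=\min_\gamma\{|\gamma|-\varepsilon\kappa(\gamma)\}+O_\rho(\varepsilon^2),$$
*where $\gamma$ runs over the simple paths from $Px$ to $Py$ and $|\gamma|$ is the length.*

*Proof.* The discs $v+\varepsilon\Sigma_e$ cut $\mathcal N_\varepsilon$ into one cylinder per edge and one core per vertex. Each core has inner diameter at most $2(R+1)\varepsilon$.

Collapse each core to its vertex, project each cylinder to its axis, and stretch that axis onto the whole edge. This defines a map $Q$ with $d(Qx,Qy)\le(1+C\varepsilon)d_\varepsilon(x,y)$ and $d(Qx,Px)\le C\varepsilon$. Together with $d_\varepsilon(x,y)\le d(Px,Py)+2\varepsilon$, this proves (a).

A shortest path meets each cylinder in a segment, by convexity. It does not return to a core after traversing a cylinder, because the core has diameter $O(\varepsilon)$. It therefore follows a simple path $\gamma$ of the graph. Its length in a cylinder is at least its axial displacement, and its length in a core is at least $\varepsilon(2R-\kappa_v(e,e'))$. Summing gives $d_\varepsilon(x,y)\ge|\gamma|-\varepsilon\kappa(\gamma)$.

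Conversely, given $\gamma$, take in each core that it crosses a path realizing $\varepsilon(2R-\kappa_v(e,e'))$. Such a path exists within the core, by convexity of the half-cylinders. Join these paths to each other and to $x,y$ by segments. Each segment has axial length bounded below and transversal displacement at most $2\varepsilon$. Its length thus exceeds its axial length by $O_\rho(\varepsilon^2)$. ∎

*Remark 1* At a bend, $c_\varepsilon$ differs from the projected cost at order $\varepsilon$. The bounds of order $\varepsilon^2$ used in [4] to prove convergence of the optimal cost should be replaced by (a). The conclusion there is unaffected.

In the setting of Section 2, $\sigma$ equals a constant $\sigma_{ij}$ on $\Gamma_{ij}$, and $\sigma_{ii}=0$. By Lemma 3(b), uniformly for $(Px,Py)$ near a given point of $\Gamma_{ij}$,
$$d_\varepsilon(x,y)=\ell_{ij}+Py-Px-\varepsilon\sigma_{ij}+O(\varepsilon^2).\tag{3}$$

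Define $s_\varepsilon(x,y)=\varepsilon^{-1}\big(c_0(Px,Py)-c_\varepsilon(x,y)\big)$. Lemma 3(a) gives $|s_\varepsilon|\le C(d(Px,Py)+\varepsilon)^{p-1}$. If $(x_\varepsilon,y_\varepsilon)\to(x,y)$ with $x,y\in\mathcal N_0\setminus\mathsf V$, then
$$\limsup_{\varepsilon\to0} s_\varepsilon(x_\varepsilon,y_\varepsilon)\le s(x,y).\tag{4}$$
For $x\ne y$ this follows from Lemma 3(b), as paths that are not shortest for $(x,y)$ drop out of the minimum. Moreover, $s_\varepsilon(x_\varepsilon,y_\varepsilon)$ converges to $s(x,y)$ in each of three cases:

- $x=y$, by the bound on $|s_\varepsilon|$;
- $(x,y)$ is regular, by (3);
- $d(Px_\varepsilon,x)+d(Py_\varepsilon,y)=o(\varepsilon)$, by Lemma 3(b).

### 3.2 Expansion of the optimal cost

By *data* we mean measures $\mu_\varepsilon,\nu_\varepsilon\in\mathcal P(\mathcal N_\varepsilon)$ converging weakly to $\mu_0,\nu_0$. We write $\pi^\star_\varepsilon$ for any $c_\varepsilon$-optimal plan between them, and $\mathrm{OT}_\varepsilon$ for its cost. The distances $W_q$ are Euclidean Wasserstein distances. On $\mathcal N_0$, the Euclidean distance is comparable to $d$.

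Part (a) of the next result is the main theorem of [4], stated for general $p$. No densities are assumed here.

**Proposition 1** *(a) Every limit point of $\pi^\star_\varepsilon$ lies in $\mathcal O$.*

*(b) If $\mu_0(\mathsf V)=\nu_0(\mathsf V)=0$ and $W_1(P_\#\mu_\varepsilon,\mu_0)+W_1(P_\#\nu_\varepsilon,\nu_0)=o(\varepsilon)$, then every limit point lies in $\mathcal O_\sigma$, and*
$$\mathrm{OT}_\varepsilon=\mathrm{OT}_0-\varepsilon\max_{\mathcal O}S+o(\varepsilon).$$

*Proof.* Let $\pi^\star_\varepsilon\to\pi_0$ along a sequence. Points in the support of $\pi_0$ are limits of points in the supports of $\pi_\varepsilon^\star$. By Lemma 3(a), cyclical monotonicity passes to the limit, which proves (a).

For (b), note that $c_0$ is Lipschitz, so the optimal $c_0$-cost between the projected marginals is $\mathrm{OT}_0+o(\varepsilon)$. With (4), Skorokhod's representation and Fatou's lemma, this gives
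$$\mathrm{OT}_\varepsilon\ge\mathrm{OT}_0-\varepsilon S(\pi_0)+o(\varepsilon)$$
along the sequence.

Now let $(X,Y)$ have law $\pi\in\mathcal O$. By gluing, there are $X_\varepsilon\sim\mu_\varepsilon$ and $Y_\varepsilon\sim\nu_\varepsilon$ with $\mathbb E[d(PX_\varepsilon,X)+d(PY_\varepsilon,Y)]=o(\varepsilon)$. By the third case after (4), the bounded variables $s_\varepsilon(X_\varepsilon,Y_\varepsilon)$ converge to $s(X,Y)$ in probability. Hence
$$\mathrm{OT}_\varepsilon\le\mathbb E\,c_\varepsilon(X_\varepsilon,Y_\varepsilon)=\mathrm{OT}_0-\varepsilon S(\pi)+o(\varepsilon).$$
Thus $S(\pi_0)\ge S(\pi)$ for all $\pi\in\mathcal O$, and both assertions follow. ∎

### 3.3 Main results

When the limit marginals have densities, a much weaker hypothesis suffices.

> **(H)** There are numbers $\delta_\varepsilon=o(\sqrt\varepsilon)$, and couplings of $\mu_\varepsilon$ with $\mu_0$ and of $\nu_\varepsilon$ with $\nu_0$, for which the mass moved farther than $\delta_\varepsilon$ tends to zero.

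By Markov's inequality, (H) holds if $W_1(\mu_\varepsilon,\mu_0)+W_1(\nu_\varepsilon,\nu_0)=o(\sqrt\varepsilon)$. It also holds if $P_\#\mu_\varepsilon\to\mu_0$ and $P_\#\nu_\varepsilon\to\nu_0$ in total variation, however slowly. We abbreviate
$$\operatorname{err}_\varepsilon=W_\infty(\mu_\varepsilon,\mu_0)+W_\infty(\nu_\varepsilon,\nu_0).$$

**Theorem 1** *Let $1<p<\infty$, and let $\mu_0,\nu_0\in\mathcal P(\mathcal N_0)$ be absolutely continuous with respect to length.*

*(i) If the data satisfy (H), every limit point of $\pi^\star_\varepsilon$ lies in $\mathcal O_\sigma$. A plan in $\mathcal O$ belongs to $\mathcal O_\sigma$ if and only if, for a.e. $t$, its matrix $m(t)$ solves*
$$\max\Big\{\sum_{i,j}\sigma_{ij}M_{ij}:\ M\in\mathcal M(t)\Big\}.\tag{5}$$

*(ii) For every $\pi\in\mathcal O_\sigma$ there are data with $\operatorname{err}_\varepsilon=o(\sqrt\varepsilon)$ such that $\pi^\star_\varepsilon\to\pi$ for every choice of optimal plans.*

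*(iii) Let $\delta_\varepsilon\to0$ and $\delta_\varepsilon/\sqrt\varepsilon\to\infty$. For every $\pi\in\mathcal O$ there are data with $\operatorname{err}_\varepsilon\le\delta_\varepsilon$ such that $\pi^\star_\varepsilon\to\pi$ for every choice of optimal plans.*

*(iv) If $\mathcal O_\sigma\ne\mathcal O$, there are data with $\operatorname{err}_\varepsilon=O(\sqrt\varepsilon)$ for which no limit point of $\pi^\star_\varepsilon$ lies in $\mathcal O_\sigma$.*

The proof occupies Sections 3.4 to 3.6.

**Corollary 1** *Under the assumptions of Theorem 1, the plans $\pi^\star_\varepsilon$ converge for all data satisfying (H) if and only if $\mathcal O_\sigma$ is a singleton. This is the case if (5) has a unique solution for a.e. $t$. They converge for all weakly convergent data if and only if $\mathcal O$ is a singleton.*

*Proof.* Sufficiency follows from compactness, Theorem 1(i), Lemma 1 and Proposition 1(a). For necessity, alternate between two families of data from (ii) or (iii). ∎

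*Remark 2* The data constructed for (ii)–(iv) are finitely supported. For fixed $\varepsilon$, the set of optimal plans is upper semicontinuous in the marginals. We may thus mollify the data and mix in a sufficiently small amount of the uniform measure on $\mathcal N_\varepsilon$ without changing the limits. If $W_\infty$ is replaced by $W_q$ with $q<\infty$, the data can therefore be taken absolutely continuous with support $\mathcal N_\varepsilon$, as in [4].

### 3.4 A rigidity lemma

Near a typical level, the rescaled problem is one-dimensional, with finitely many copies of source and target and almost constant densities. Translating a plan along the diagonal then changes neither its marginals nor its cost to leading order. We use this to show that the set where the dual constraint is active is almost invariant under such translations. All sources in a short window can then be moved to one position and compared there.

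**Lemma 4** *Let $I,J$ be finite sets, $\mathcal E\subset I\times J$ and $(s_{ij})\in\mathbb R^{\mathcal E}$. Let $m\in[0,\infty)^{\mathcal E}$ have row sums $\alpha_i>0$ and column sums $\beta_j>0$.*

*Suppose we are given, along a sequence whose index we suppress, positive numbers $\lambda,\eta\to0$, functions $H\to\frac12(a-b)^2$ in $C^2(D^2)$, bounded functions $u_i,w_j$ on $D$, and nonnegative measures $\chi_{ij}$ on $D^2$ for $(i,j)\in\mathcal E$. Assume the following.*

*(R1) $\chi_{ij}\to m_{ij}\chi_0$ weakly.*

*(R2) For every interval $A\subset D$,*
$$\sum_j\chi_{ij}(A\times D)\le(1+\eta)\alpha_i(|A|+\eta\lambda),\qquad\sum_i\chi_{ij}(D\times A)\le(1+\eta)\beta_j(|A|+\eta\lambda).$$

*(R3) For $(i,j)\in\mathcal E$, the function $g_{ij}(a,b)=H(a,b)-\lambda^2s_{ij}-u_i(a)-w_j(b)$ is nonnegative on $D^2$, and $g_{ij}\le\eta\lambda^2$ holds $\chi_{ij}$-a.e.*

*Then $m$ maximizes $\sum s_{ij}M_{ij}$ among all $M\in[0,\infty)^{\mathcal E}$ with the same row and column sums.*

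*Proof.* **Step 1: the potentials.** Replace $w_j(b)$ by the infimum of $H(a,b)-\lambda^2s_{ij}-u_i(a)$ over all $a$ and all $i$ with $(i,j)\in\mathcal E$. Then replace $u_i$ in the same way. The functions only increase, and (R3) remains true. They are now uniformly Lipschitz. Far enough along the sequence, $u_i''\le2$ and $w_j''\le2$ in the sense of distributions.

Let $u$ be a uniform limit point of $u_i-u_i(0)$, and choose $j$ with $m_{ij}>0$. By (R1), every point $(a,a)\in D^2$ is a limit of points where $g_{ij}\le\eta\lambda^2$. Since $g_{ij}\ge0$, we obtain $u(a')-u(a)\le\frac12(a'-a)^2$ for all $a,a'\in D$. So $u$ is constant. Consequently the nonnegative measures $\zeta_i=2\,\mathrm da-u_i''$ converge vaguely to $2\,\mathrm da$ on $(-2,2)$, and
$$\zeta_i([-1-3\lambda,1+3\lambda])\le4+o(1).\tag{6}$$
The same holds for $w_j$.

**Step 2: invariance under translations.** Let $Q=[-1,1]^2$, and let $\rho_i$ be the first marginal of $\sum_j\chi_{ij}|_Q$. Its mass is $2\alpha_i+o(1)$. For $0<h\le3\lambda$, write $\Delta_hu(a)=u(a+h)+u(a-h)-2u(a)$. Then
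$$2h^2-\Delta_hu_i(a)=\int(h-|a-a'|)_+\,\mathrm d\zeta_i(a').$$
By (R2), for every $a'$,
$$\int(h-|a-a'|)_+\,\mathrm d\rho_i(a)=\int_0^h\rho_i\big((a'-z,a'+z)\big)\,\mathrm dz\le(1+\eta)\alpha_i(h^2+\eta\lambda h).$$
Fubini's theorem and (6) give $\int(2h^2-\Delta_hu_i)\,\mathrm d\rho_i\le4\alpha_ih^2+o(\lambda^2)$. The leading terms cancel, so
$$-\int\Delta_hu_i\,\mathrm d\rho_i\le o(\lambda^2)$$
uniformly in $h$. The analogous bound holds for $w_j$.

For $(a,b)\in Q$ put $G(h)=g_{ij}(a+h,b+h)\ge0$. Since $(\partial_a+\partial_b)^2H\to0$ uniformly,
$$G(h)+G(-h)=2G(0)-\Delta_hu_i(a)-\Delta_hw_j(b)+o(\lambda^2).$$
Integrate against $\chi_{ij}|_Q$, sum over $\mathcal E$, and integrate in $h$. This gives
$$\sum_{(i,j)\in\mathcal E}\int_Q\int_{-3\lambda}^{3\lambda}G(h)\,\mathrm dh\,\mathrm d\chi_{ij}=o(\lambda^3).$$
By Markov's inequality there is $\eta_1\to0$ such that $\int_{-3\lambda}^{3\lambda}G\le\eta_1^3\lambda^3$ outside a set of vanishing $\chi_{ij}$-measure. We also have $G''\ge-5$. For $|h|\le2\lambda$ and $z=\eta_1\lambda$, it follows outside that set that
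$$G(h)\le\frac1{2z}\int_{h-z}^{h+z}G+\frac56z^2\le2\eta_1^2\lambda^2 .$$
Call $(a,b)\in Q$ *good for $(i,j)$* if
$$g_{ij}(a+h,b+h)\le2\eta_1^2\lambda^2\qquad\text{for all }|h|\le2\lambda.\tag{7}$$
The good points have $\chi_{ij}$-measure $2m_{ij}+o(1)$.

**Step 3: comparison within a window.** Partition $[-1,1]$ into intervals of a common length between $\lambda/2$ and $\lambda$. For such a window $A$, define
$$M^A_{ij}=|A|^{-1}\chi_{ij}\{(a,b)\text{ good for }(i,j):\ a\in A\}.$$
The average of $M^A$ over all windows tends to $m$. By (R2), the row sums of $M^A$ are at most $\alpha_i+o(1)$, uniformly in $A$.

To bound the column sums, fix $a_0\in A$. To a good point $(a,b)$ with $a\in A$, associate $\bar b=b+a_0-a$. By (7), $g_{ij}(a_0+h,\bar b+h)\le2\eta_1^2\lambda^2$ for $|h|\le\lambda$.

Consider two such points, good for $(i,j)$ and $(i',j)$, with $z=\bar b'-\bar b\ge0$. Put $h=\min\{z/2,\lambda\}$. As $\partial_a\partial_bH\le-\frac12$,
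$$
\begin{aligned}
0&\le g_{ij}(a_0+h,\bar b')+g_{i'j}(a_0,\bar b+h)\\
&\le g_{ij}(a_0+h,\bar b+h)+g_{i'j}(a_0,\bar b')-\tfrac12h(z-h)\\
&\le4\eta_1^2\lambda^2-\tfrac14hz .
\end{aligned}
$$
For small $\eta_1$ this excludes $z\ge2\lambda$, and then gives $z\le6\eta_1\lambda$. Thus, for fixed $j$, the second coordinates of all good points over $A$ lie in an interval of length $|A|+6\eta_1\lambda$. By (R2), the column sums of $M^A$ are at most $\beta_j+o(1)$, uniformly in $A$.

Next, let $(i_1,j_1),\dots,(i_n,j_n)$ lie in the support of $M^A$. Assume $n\le|I|$ and $(i_{q+1},j_q)\in\mathcal E$ for all $q$, where $i_{n+1}=i_1$. Choose a good point over $A$ for each $(i_q,j_q)$. Then
$$0\le\sum_qg_{i_{q+1}j_q}(a_0,\bar b_q)=\sum_qg_{i_qj_q}(a_0,\bar b_q)+\lambda^2\sum_q(s_{i_qj_q}-s_{i_{q+1}j_q}).$$
The first sum on the right is $o(\lambda^2)$, and the second takes only finitely many values. Far enough along the sequence we therefore have
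$$\sum_q(s_{i_qj_q}-s_{i_{q+1}j_q})\ge0\tag{8}$$
for all windows and all such cycles.

**Step 4: conclusion.** Choose the window uniformly at random. Along a subsequence, $M^A$ converges in law to a random matrix $M$ with mean $m$. Its row and column sums are at most $\alpha_i$ and $\beta_j$. Since these are the sums of the mean, equality holds almost surely.

The support of $M$ satisfies (8), as this is a closed condition on matrices. For any competitor $M'$, the difference $M'-M$ is a nonnegative combination of simple alternating cycles whose negative entries lie in the support of $M$. By (8), $M$ is almost surely a maximizer. Hence so is its mean $m$. ∎

### 3.5 Proof of the selection principle

*Proof of Theorem 1(i).* Let $\pi^\star_\varepsilon\to\pi_0$ along a sequence. By Proposition 1(a), $\pi_0\in\mathcal O$. Fix a level $t$ and a component $\mathcal E$ as in Lemma 2, applied to $\pi_0$. We verify the hypotheses of Lemma 4 for the restriction of $m(t)$ to $\mathcal E$.

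By (H) and gluing, there are random variables with $(X_\varepsilon,Y_\varepsilon)\sim\pi^\star_\varepsilon$, $X\sim\mu_0$ and $Y\sim\nu_0$ such that the event
$$\mathcal G_\varepsilon=\{|X_\varepsilon-X|\le\delta_\varepsilon,\ |Y_\varepsilon-Y|\le\delta_\varepsilon\}$$
has probability tending to one.

Take a sequence $r\to0$. For each $r$, choose $\varepsilon$ from the given sequence so small that, as $r\to0$,
$$\lambda:=\sqrt\varepsilon/r\to0,\qquad\mathbb P(\mathcal G_\varepsilon^c)=o(r),\qquad(\Lambda r)^{-1}(\Phi^r_{ij})_\#(P,P)_\#\pi^\star_\varepsilon\to m_{ij}\chi_0 .$$
The last requirement can be met by Lemma 2(b). Indeed, $(P,P)_\#\pi_\varepsilon^\star\to\pi_0$, and $\pi_0$ does not charge the boundaries of the boxes on which the maps $\Phi^r_{ij}$ are defined.

*The measures.* Let $\chi_{ij}$ be $(\Lambda r)^{-1}$ times the law of $\Phi^r_{ij}(PX_\varepsilon,PY_\varepsilon)$, restricted to the event that this point is defined, that $\mathcal G_\varepsilon$ holds, and that
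$$f(X)\le(1+\eta)f(x_i),\qquad\tilde f(Y)\le(1+\eta)\tilde f(y_j).$$
Since $x_i$ is a Lebesgue point and $f(x_i)>0$,
$$\mu_0\big\{|x-x_i|\le3r,\ f(x)>(1+\eta)f(x_i)\big\}\le\frac{1+\eta}\eta\int_{|x-x_i|\le3r}|f-f(x_i)|\,\mathrm dx=o(r),$$
provided $\eta\to0$ slowly enough. The same holds at $y_j$. So the restriction removes probability $o(r)$, which proves (R1).

On $\mathcal G_\varepsilon$ we have $|PX_\varepsilon-X|\le\delta_\varepsilon+\varepsilon$. For an interval $A\subset D$, Lemma 2(a) therefore gives
$$\sum_j\chi_{ij}(A\times D)\le\frac{(1+\eta)f(x_i)}{\Lambda r}\big(r|A|+2\delta_\varepsilon+2\varepsilon\big)=(1+\eta)\alpha_i\big(|A|+o(\lambda)\big).$$
The bound for the second marginals follows in the same way from $\tau\tilde f(y_j)=\Lambda\beta_j$. This proves (R2), again if $\eta\to0$ slowly enough.

*The potentials.* Let $(i,j)\in\mathcal E$, and suppose $Px=x_i+ra$ and $Py=y_j+\tau rb$ with $(a,b)\in D^2$. By (3),
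$$c_\varepsilon(x,y)=\big(L_0+r(\tau b-a)\big)^p-\varepsilon\Lambda\sigma_{ij}+O(\varepsilon r+\varepsilon^2).$$
Put $\Lambda_1=p(p-1)L_0^{p-2}\tau$. Taylor expansion gives
$$\big(L_0+r(\tau b-a)\big)^p=\Lambda_1r^2H(a,b)+U(a)+\tilde U(b),$$
where $U,\tilde U$ are polynomials and $H\to\frac12(a-b)^2$ in $C^2(D^2)$. None of these functions depends on $(i,j)$.

Let $\phi_\varepsilon,\psi_\varepsilon$ be potentials for $(\mu_\varepsilon,\nu_\varepsilon,c_\varepsilon)$. Define $s_{ij}=\Lambda\sigma_{ij}/\Lambda_1$ and
$$u_i(a)=\frac{\max_{Px=x_i+ra}\phi_\varepsilon(x)-U(a)}{\Lambda_1r^2},\qquad w_j(b)=\frac{\max_{Py=y_j+\tau rb}\psi_\varepsilon(y)-\tilde U(b)}{\Lambda_1r^2}.$$
By duality, $g_{ij}\ge-C(r+\varepsilon)\lambda^2$ everywhere, and $g_{ij}\le C(r+\varepsilon)\lambda^2$ holds $\chi_{ij}$-a.e. Subtracting $C(r+\varepsilon)\lambda^2$ from each $u_i$ gives (R3).

Problem (5) splits over the components of $\mathcal E(t)$. Lemma 4 thus shows that the matrix of $\pi_0$ solves (5) for a.e. $t$.

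Finally, by Lemma 1, every $\pi\in\mathcal O$ satisfies
$$S(\pi)=\int\sum_{(i,j)\in\mathcal E(t)}pL(x_i(t))^{p-1}\sigma_{ij}m_{ij}(t)\,\mathrm dt .\tag{9}$$
The weight $pL^{p-1}$ is positive and constant on each component. So a plan that solves (5) at a.e. level maximizes $S$, and in particular $\pi_0\in\mathcal O_\sigma$. Such a plan exists, since the constant data $\mu_\varepsilon=\mu_0$, $\nu_\varepsilon=\nu_0$ satisfy (H). Comparing with it in (9) shows that every maximizer of $S$ solves (5) at a.e. level. ∎

### 3.6 Realizing a prescribed limit

We sample the desired plan at spacing $1/n$. If this spacing is large enough, most sampled sources have only one target that they can reach at nearly optimal cost.

*Proof of Theorem 1(ii)–(iv).* **Step 1: nearly optimal targets.** For a.e. $x$ with $L(x)>0$, there is $K<\infty$ such that
$$|d(x,y)-L(x)|\le K\sqrt{g(x,y)}\qquad\text{for all }y\in\mathcal N_0.\tag{10}$$
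To see this, let $\phi$ have a second-order expansion at $x$, and put $h=\sqrt{g(x,y)}$. By (1), it suffices to treat small $h>0$. Compactness then gives $d(x,y)\ge L(x)/2$. Orient the edge of $x$ along a shortest path to $y$. We have
$$\phi(x\pm h)-\phi(x)\le(d(x,y)\mp h)^p-d(x,y)^p+h^2 .$$
Expanding both sides yields $|\phi'(x)+p\,d(x,y)^{p-1}|\le C_xh$, which implies (10).

Let $F_K$ be the set of points with $L(x)>0$ at which (10) holds with constant $K$. Then
$$\beta(K):=\mu_0(\{L>0\}\setminus F_K)+\nu_0\{\tilde f>K\}\to0\qquad\text{as }K\to\infty .$$

**Step 2: sampling.** Fix $\pi\in\mathcal O$ and $n\in\mathbb N$. The plan is concentrated on the diagonal and the increasing graphs $\Gamma_{ij}$. Cut these according to the value of $x+y$ in edge coordinates. We obtain at most $Cn$ cells $Q_k$ of masses $w_k>0$, whose two projections have diameter at most $1/n$. Call a cell *moving* if it lies off the diagonal.

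Draw independent points $(X_k,Y_k)\in Q_k$ with laws $\pi|_{Q_k}/w_k$, and put
$$\hat\pi=\sum_kw_k\delta_{(X_k,Y_k)} .$$
We use the marginals of $\hat\pi$ as $\mu_\varepsilon$ and $\nu_\varepsilon$. For every outcome, $\operatorname{err}_\varepsilon\le2/n$, and $\hat\pi\to\pi$ as $n\to\infty$.

Any optimal plan can be written as $\pi^\star_\varepsilon=\sum_{k,l}q_{kl}\delta_{(X_k,Y_l)}$, where $q$ has row and column sums $w_k$. It has the same marginals as $\hat\pi$, and $g=0$ on the support of $\hat\pi$. By optimality,
$$\int g\,\mathrm d\pi^\star_\varepsilon=\int c_0\,\mathrm d(\pi^\star_\varepsilon-\hat\pi)\le\varepsilon\int s_\varepsilon\,\mathrm d(\pi^\star_\varepsilon-\hat\pi)\le C\varepsilon.\tag{11}$$

Let $\omega>0$ be any bound for the left-hand side of (11) that is valid for all outcomes and all optimal plans. We estimate the reassigned mass
$$\mathfrak m=\sum_{k\text{ moving}}\ \sum_{l\ne k}q_{kl}.$$
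For $h>0$, the pairs with $g(X_k,Y_l)>h^2$ carry mass at most $\omega/h^2$. If $g(X_k,Y_l)\le h^2$ and $X_k\in F_K$, then $Y_l$ lies in
$$\mathcal A(X_k)=\{y:|d(X_k,y)-L(X_k)|\le Kh\}.$$
This set has length at most $CKh$, since $d(X_k,\cdot)$ has at most two affine pieces on each edge, with slopes $\pm1$. Using $q_{kl}\le w_l$, we obtain $\mathfrak m\le\omega/h^2+Z$, where
$$Z=\mu_\varepsilon(\{L>0\}\setminus F_K)+\nu_\varepsilon\{\tilde f>K\}+\sum_{k\text{ moving}}\ \sum_{l\ne k}w_l\,\mathbf 1\{Y_l\in\mathcal A(X_k),\ \tilde f(Y_l)\le K\}.$$
The variable $Z$ does not depend on the choice of optimal plan. By independence, $\mathbb EZ\le\beta(K)+CnK^2h$.

Take $h=(\omega/n)^{1/3}$, a nearly optimal $K$, and an outcome with $Z\le\mathbb EZ$. For this outcome, every optimal plan satisfies
$$\mathfrak m\le\Theta(n^2\omega),\qquad\Theta(z):=2\inf_{K\ge1}\{\beta(K)+CK^2z^{1/3}\}.\tag{12}$$
The function $\Theta$ is nondecreasing, and $\Theta(z)\to0$ as $z\to0$.

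Now let $n=n_\varepsilon\to\infty$, and let $\pi_0\in\mathcal O$ be a limit point of $\pi^\star_\varepsilon$. Both $\pi^\star_\varepsilon$ and the moving part of $\hat\pi$ dominate $\sum_{k\text{ moving}}q_{kk}\delta_{(X_k,Y_k)}$. In the limit, $\pi_0$ therefore contains the off-diagonal part of $\pi$, up to a mass $\limsup\mathfrak m$. The diagonal parts of $\pi_0$ and $\pi$ coincide. Thus
$$\|\pi_0-\pi\|_{\mathrm{TV}}\le2\limsup_{\varepsilon\to0}\Theta(n^2\omega).\tag{13}$$

**Step 3: choice of the spacing.** For (iii), take $n=\lceil2/\delta_\varepsilon\rceil$ and $\omega=C\varepsilon$. Then $n^2\omega\to0$, and (13) shows that $\pi$ is the only limit point.

For (iv), take $\pi\in\mathcal O\setminus\mathcal O_\sigma$, $\omega=C\varepsilon$ and $n=\lceil\vartheta/\sqrt\varepsilon\rceil$ with a constant $\vartheta>0$. By (13), every limit point satisfies
$$S(\pi_0)\le S(\pi)+2\|s\|_\infty\Theta(C\vartheta^2).$$
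For small $\vartheta$, this is less than $\max_{\mathcal O}S$.

For (ii), let $\pi\in\mathcal O_\sigma$ and put
$$\xi_\varepsilon=\varepsilon+\sup\ \varepsilon^{-1}\int g\,\mathrm d\pi^\star_\varepsilon ,$$
where the supremum is over all $n\ge\varepsilon^{-1/2}$, all outcomes and all optimal plans. We claim that $\xi_\varepsilon\to0$.

Along any sequence of such choices with $\varepsilon\to0$, we have $\hat\pi\to\pi$, and we may assume $\pi^\star_\varepsilon\to\pi_0\in\mathcal O$. Both limits are concentrated on the diagonal and the regular pairs. By the first two cases after (4),
$$\int s_\varepsilon\,\mathrm d(\pi^\star_\varepsilon-\hat\pi)\to S(\pi_0)-S(\pi)\le0 .$$
The claim now follows from (11).

Choose $n=\lceil\varepsilon^{-1/2}\xi_\varepsilon^{-1/4}\rceil$ and $\omega=\varepsilon\xi_\varepsilon$. Then $\operatorname{err}_\varepsilon\le2/n=o(\sqrt\varepsilon)$ and $n^2\omega\to0$. By (13), $\pi^\star_\varepsilon\to\pi$. ∎

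## 4 Illustrations

We first compute the junction constants for a planar vertex. If $e,e'$ are opposite, then $\kappa_v(e,e')=0$, because the two discs have Euclidean distance $2R$. If they enclose a sector of angle $\theta<\pi$ containing no other edge, then
$$\kappa_v(e,e')=2\cot(\theta/2).$$
Indeed, the path along the two inner walls has length $2(R-\cot(\theta/2))$. Conversely, any path between the discs crosses the plane that bisects the sector and is orthogonal to it. Points of $\Omega_v$ in that plane have both axial coordinates at most $\cot(\theta/2)$, so no path is shorter.

**Example 1 (Every particle turns)** Let $\mathcal N_0$ be a right-angled cross with four unit arms. Let $\mu_0$ be uniform on the west and south arms, and $\nu_0$ uniform on the east and north arms.

Between points at distances $a$ and $b$ from the center, the cost is $(a+b)^p$. A plan is therefore optimal exactly when $b=1-a$ almost surely. The probability $u(a)$ of turning at the center is the same for both source arms and is otherwise an arbitrary measurable function. Thus $\mathcal O$ is infinite-dimensional, and [4] gives no convergence.

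Here $S(\pi)=2p\int_0^1u(a)\,\mathrm da$. Under (H), the whole family $\pi^\star_\varepsilon$ converges to the plan $u\equiv1$, which sends west to north and south to east. With any error $\delta_\varepsilon\gg\sqrt\varepsilon$, every function $u$ can be obtained.

**Example 2 (Oblique crossings)** Let $\mathcal N_0$ consist of two straight pipes crossing at an angle $\theta\ne\pi/2$. We show that $\pi^\star_\varepsilon$ converges under (H) for *all* absolutely continuous $\mu_0,\nu_0$.

In a component of $\mathcal E(t)$, any source and any target satisfy $\phi(x_i)+\psi(y_j)=L_0^p$, so their distance is at least $L_0$. Both lie at distance less than $L_0$ from the center, so they are on different arms. A component containing a cycle therefore consists of two sources and two targets occupying all four arms.

If the two source arms are adjacent, one pairing saves nothing and the other saves a positive length. If they are opposite, the two pairings save $4\cot(\theta/2)$ and $4\tan(\theta/2)$, which differ. On a component without cycles, the row and column sums determine the matrix. Hence (5) has a unique solution, and Corollary 1 applies.

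**Example 3 (Both densities are needed)** Return to Example 1 with $p=2$. Replace $\nu_0$ by two atoms of mass $\frac12$ at the midpoints of the east and north arms. All couplings are now optimal, and $\mathcal O_\sigma$ consists of the plan in which every particle turns.

Keep $\mu_\varepsilon=\mu_0$, and obtain $\nu_\varepsilon$ by moving the eastern atom outward by $6\varepsilon$. Consider a western source at distance $a$ that is sent north, and a southern source at distance $a'$ that is sent east. By Lemma 3(b), exchanging their targets changes the cost by
$$4\varepsilon(1+4a-2a')+O(\varepsilon^2).$$
This is negative near $(a,a')=(0.1,0.9)$. By cyclical monotonicity, the plan in $\mathcal O_\sigma$ is not a limit point of $\pi^\star_\varepsilon$. Thus Theorem 1(i) fails if only one marginal has a density, and $o(\varepsilon)$ cannot be replaced by $O(\varepsilon)$ in Proposition 1(b).
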